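# What a Target Label Buys: A Three-Resource Minimax Map for Floor Certification over Convex Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the joint certification of selective risk and a coverage floor under covariate shift with a bounded density ratio. The operator has $n$ labeled source samples, $m$ unlabeled target samples, and a budget of $\ell\le m$ target labels. Either the shift or the conditional loss lies in a known convex class with fat-shattering dimension $d(\gamma)$, and the other is unrestricted. When the operator chooses which queries to label, the smallest certifiable margin is, up to logarithmic factors,
$$m^{-1/2}+(n+\ell)^{-1/2}+\sup_{\gamma\le \ell^{-1/2}}\gamma\min\{1,d(\gamma)/n\}.$$
The bounds match for each individual convex class that shatters two points and has values bounded away from the boundary. They match for $m\le n$ when the class describes the shift, and for $m\ge n$ when it describes the loss. We also obtain the corresponding law for randomly placed labels.

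For stratified shift on $K\ge2$ cells the match holds at all sample sizes. The last term is then of order $\min\{1,K/n\}/\sqrt{1+\ell}$, so source and target labels act multiplicatively. One round of queries, chosen before any label is read, is near-optimal. The main tool is a new sampling theorem for convex function classes. The law fails without convexity, and we make no claim of computational efficiency.

## 1 Introduction

An operator wants to promise that a question-answering system will answer at least a $\beta$-fraction of a new population's queries, with error rate at most $\alpha$ on those answers. The certificate, computed from labeled source data and unlabeled target queries, returns a refusal. The obvious next step is to send a few target queries to human annotators. How many are needed, and which ones?

Liu, Qiao, Zhang and Chen [1] formulated this certification problem with two resources, $n$ and $m$. They showed that a bound on the density ratio alone permits no uniformly consistent certificate. They then asked which restrictions restore consistency, what those restrictions cost, and which data an operator should buy. For a shift that is constant on $K$ known cells they gave sufficient sample sizes, and left the necessity of $K$ open. Their map has no target-label axis.

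A natural guess is that this axis is uninteresting. Target labels alone certify a margin $\varepsilon$ once $\ell\approx\varepsilon^{-2}$, and far fewer noisy labels would seem to be useless. We show that the guess is right for some models and wrong by a polynomial factor for others. A single formula separates the cases:
$$\text{certifiable margin}\ \approx\ \underbrace{\frac1{\sqrt m}}_{\text{target inputs}}+\underbrace{\frac1{\sqrt{n+\ell}}}_{\text{label noise}}+\underbrace{\sup_{\gamma\le\ell^{-1/2}}\gamma\min\Big\{1,\frac{d(\gamma)}n\Big\}}_{\text{nuisance}}.\tag{1}$$
Each scale $\gamma$ of the model contributes a nuisance cost. A budget of $\ell$ chosen labels removes the scales above $\ell^{-1/2}$ and leaves the others intact.

**Scope.** The model is convex and correctly specified. The ratio bound and the floor are fixed, and logarithmic factors are ignored. The lower bound requires the nondegeneracy condition of Definition 2. The bounds match for $m\le n$ in shift models, for $m\ge n$ in loss models, and for all $m$ in the stratified model.

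**Contributions.**

1. *The map.* Theorem 1 proves (1), with both bounds in the same model and on the same fixed lattice.
2. *The value of choosing.* Theorem 1 also covers randomly placed labels. Their threshold budget is the geometric mean of the chosen-label threshold and $\varepsilon^{-2}$.
3. *The stratified case.* Corollary 1 gives the nuisance term $K/(n\sqrt\ell)$ for $K\le n$ and $\ell\ge1$.
4. *The geometry.* Theorem 2 shows that, after a small set of points is down-weighted, the coarse scales of a convex class no longer obstruct random sampling. This set is where the labels should go.

## 2 Related Work and Theorem-Level Comparison

**Evaluation without target labels.** Adil and Błasiok [2] estimate target means under structural assumptions on the shift. Ma et al. [3] and Zeng et al. [4] analyze many discrete strata by polynomial approximation. Zeng et al. prove a lower bound of order $n^{-1/2}+K/(n\log n)$ for treatment effects, and Tan and Syrgkanis [5] report a matching estimator. These results are sharper than ours in logarithmic factors for their discrete models. They do not allow target-label queries.

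**Target labels in transfer learning.** Kpotufe and Martinet [6] and Hanneke and Kpotufe [7] determine the value of target labels for classification. Their minimax rates are essentially the better of the source-only and target-only rates. Berlind and Urner [8] query target labels where source data are sparse, and our design extends that idea.

**Label-efficient evaluation.** Active risk estimation [9], prediction-powered inference [10] and active inference [11] use a predictor to reduce the variance of a target-label average. They do not need covariate shift. When label noise is bounded below, their error remains of order $\ell^{-1/2}$.

| Work | Task and model | Target labels | Form of the result |
|---|---|---|---|
| [1] | Floor certification, $K$ cells | None | Sufficient cost in $K$ |
| [4, 5] | Treatment effect, $K$ cells | None | $n^{-1/2}+K/(n\log n)$ |
| [6, 7] | Classification | Random or chosen | Better of two rates |
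| [9–11] | Target evaluation | Random or chosen | Variance reduction |
| This paper | Floor certification, convex class | Random or chosen | Joint minimax law in $(n,m,\ell)$ |

**What is new and what is inherited.** To our knowledge, the three-resource law and Theorem 2 are new. We inherit minimax balancing weights [12, 13] and lower bounds by moment matching [4, 14]. Our iterated correction is in the spirit of higher-order influence functions [15]. Volumes of coordinate projections were linked to shattering by Rudelson and Vershynin [16]. Repeated removal of exceptional points appears, for linear classes, in Dunagan and Vempala [17].

## 3 Problem, Setup, and the Certificate

### 3.1 Policies, data, and margins

Source pairs $(X,L)\sim P$ have $L\in[0,1]$ and $\eta(x)=\mathbb E[L\mid X=x]$. The target $Q$ has the same conditional law of $L$, and $w=dQ_X/dP_X\le B$ for a fixed $B\ge2$. We take the input space $\mathcal X$ countable to avoid measurability questions. No bound depends on its size.

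Fix $\beta\in(0,1)$ and a finite lattice $\Lambda$ of nested policies $S_\lambda:\mathcal X\to\{0,1\}$, the last of which accepts every input. Put
$$C_Q(\lambda)=\mathbb E_Q S_\lambda,\qquad G_Q(\lambda)=\mathbb E_Q[S_\lambda(\eta-\alpha)].$$
A policy is *feasible* if $G_Q\le0$ and $C_Q\ge\beta$. It is a *witness of margin $\varepsilon$* if $G_Q\le-\varepsilon$ and $C_Q\ge\beta+\varepsilon$. The lattice margin condition of [1], at slack $s$ and frontier margin $\kappa$, supplies a witness of margin $\kappa s/8$.

A procedure receives $n\ge2$ source pairs and the inputs of $m\ge1$ target pairs, all independent. It may reveal $\ell\le m$ target labels. In the *active* regime it chooses them adaptively. In the *passive* regime it receives the first $\ell$. It then outputs a policy or refuses.

**Definition 1.** A procedure is *valid at level $\delta$* if, in every world of the model, it outputs an infeasible policy with probability at most $\delta$. The *minimax margin* $\varepsilon^*$ is the infimum of those $\varepsilon$ with the following property. For every $\alpha\in(0,1)$, some procedure valid at level $1/8$ certifies with probability at least $1/2$ in every world that has a witness of margin $\varepsilon$.

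### 3.2 Information models

Let $\mathcal G$ be a nonempty convex class of functions $\mathcal X\to[0,1]$.

- In **Shift$(\mathcal G)$**, $w=v/\mathbb E_Pv$ for some $v\in\mathcal G$ with $\mathbb E_Pv\ge1/B$. The loss is unrestricted.
- In **Loss$(\mathcal G)$**, $\eta\in\mathcal G$. The shift is restricted only by $w\le B$.

In both models $P_X$ is arbitrary and unknown. Model B′ of [1] is Shift$(\mathcal G)$ for the class of cell-constant functions.

A finite set is *$\gamma$-shattered* if it has levels $h_x$ such that, for every sign vector $u$, some $g\in\mathcal G$ satisfies $u_x(g(x)-h_x)\ge\gamma$ throughout the set. Let $d(\gamma)$ be the supremum of the sizes of such sets, and put $\mu(\gamma)=\min\{1,d(\gamma)/n\}$. With $1/0=\infty$, define
$$\Psi_{\rm act}=\sup_{0<\gamma\le1\wedge\ell^{-1/2}}\gamma\mu(\gamma),\qquad \Psi_{\rm pas}=\sup_{0<\gamma\le1}\min\Big\{\gamma\mu(\gamma),\frac1{\gamma\ell}\Big\}.$$
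Write $\Psi$ for the one that corresponds to the regime, and set
$$r=m^{-1/2}+(n+\ell)^{-1/2}+\Psi .$$

**Definition 2.** The model is *$\gamma_0$-nondegenerate*, for $\gamma_0>0$, if $d(\gamma_0)\ge2$ and every $g\in\mathcal G$ satisfies $g\ge1/B$ (shift model) or $\gamma_0\le g\le1-\gamma_0$ (loss model).

### 3.3 Algorithm: the tapered certificate

**Algorithm 1** (parameters and boundary cases are in Appendix B).

1. Mix source and target inputs at random into a pool of size $n$.
2. From the pooled inputs alone, compute the weights $\phi_i\in[0,1]$ of Theorem 2. Call $\{i:\phi_i<1\}$ the *fringe*.
3. Estimate the $\phi$-weighted part of each $G_Q(\lambda)$ from source labels, using balancing weights.
4. Estimate the remaining part from target labels in the fringe.
5. Estimate each $C_Q(\lambda)$ by its target frequency. Output a policy whose two estimates clear their thresholds by the confidence radius. Refuse if there is none.

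## 4 The Three-Resource Map: Guarantees and Limits

### 4.1 Main result

**Theorem 1.** *Let $\mathcal G$ be convex. Both claims hold in the active and in the passive regime.*

**Claim 1 (upper).** *Consider Shift$(\mathcal G)$ with any $m$, or Loss$(\mathcal G)$ with $m\ge n$. For every $\alpha\in(0,1)$ and $\delta\le1/8$, Algorithm 1 is valid at level $\delta$. It certifies with probability at least $1-\delta$ whenever there is a witness of margin*
$$C\,r\,\log^{10}(n|\Lambda|/\delta),$$
*where $C$ depends only on $B$. Its active queries are chosen in one round, before any label is read.*

**Claim 2 (lower).** *Suppose the model is $\gamma_0$-nondegenerate. For Shift$(\mathcal G)$ with $m\le n$, and for Loss$(\mathcal G)$ with $m\ge n$,*
$$\varepsilon^*\ge c\,r/\log^3n,$$
*where $c>0$ depends only on $B$, $\beta$ and $\gamma_0$.*

Appendices B and C prove the two claims.

**Remark 1 (label budgets).** Fix $n$ and $\varepsilon$. If $\gamma\mu(\gamma)\le\varepsilon$ at every scale, then $\Psi\le\varepsilon$ with no target labels. Otherwise let $\gamma_*$ be the infimum of the scales at which this fails. The budgets at which $\Psi$ falls to $\varepsilon$ are
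$$\ell_{\rm act}=\gamma_*^{-2},\qquad \ell_{\rm pas}=(\gamma_*\varepsilon)^{-1}=\sqrt{\ell_{\rm act}\cdot\varepsilon^{-2}} .$$

### 4.2 The geometry behind the upper bound

Let $\operatorname{Ent}(\mathcal A,\gamma)$ be the logarithm of the least number of sup-norm balls of radius $\gamma$ that cover $\mathcal A$. Products of vectors are coordinatewise.

**Theorem 2 (tapering).** *Let $\mathcal H\subseteq[-1,1]^n$ be compact, convex and symmetric about the origin. Let $8/n\le\tau\le1$ and $\Delta\ge1$, and suppose*
$$\operatorname{Ent}(\mathcal H,\gamma)\le\Delta/\gamma\qquad\text{for }1/n\le\gamma\le\tau.\tag{2}$$
*Fix $\theta,\delta\in(0,1)$ and put $\Gamma=\log(n/\delta)$. There is a vector $\phi\in[0,1]^n$, with at most $C\Gamma^6\Delta/(\theta\tau)$ entries below one, that has the following property. For any independent Bernoulli variables $\xi_i$ with means $p_i$, with probability at least $1-\delta$, every $g\in\phi\mathcal H$ satisfies*
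$$\sum_i\xi_i|g_i|\le24\sum_ip_i|g_i|+\theta\|g\|_1+C\Gamma^4\Delta,\tag{3}$$
*and also the same inequality with $\xi$ and $p$ exchanged. The constant $C$ is absolute.*

Hypothesis (2) allows entropy $\Delta/\tau$ at constant scales. A direct covering argument therefore gives an additive error of order $\Delta/\tau$ in (3). Tapering about $\Delta/\tau$ points reduces this error to about $\Delta$.

**Proof sketch of Claim 1 (active regime).** Take $\tau=\ell^{-1/2}$ and $\Delta\approx n\Psi$. By duality, (3) yields balancing weights with bias about $\Psi$. The fringe has target mass at most about $\Psi/\tau$. Spending $\ell$ labels there estimates its contribution with error $(\Psi/\tau)/\sqrt\ell=\Psi$.

### 4.3 Which data to buy

**Corollary 1 (stratified shift).** *Consider Model B′ with $K\ge2$ nonempty cells, and put $\mu=\min\{1,K/n\}$. For all $n\ge2$, $m\ge1$ and $0\le\ell\le m$, up to factors polylogarithmic in $n|\Lambda|$ and constants depending on $B$ and $\beta$,*
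$$\varepsilon^*\approx\frac1{\sqrt m}+\frac1{\sqrt{n+\ell}}+\begin{cases}\mu/\sqrt{1+\ell}&\text{(active)},\\ \min\{\mu,\sqrt{\mu/\ell}\}&\text{(passive)}.\end{cases}$$

For example, take $K=\varepsilon^{-2}$ and $m\gtrsim\varepsilon^{-2}$. Without target labels, about $\varepsilon^{-3}$ source labels are needed. With target labels alone, about $\varepsilon^{-2}$ are needed. Yet $n\approx\varepsilon^{-5/2}$ source labels and $\ell\approx\varepsilon^{-1}$ chosen labels suffice together. Each budget is a $\sqrt\varepsilon$-fraction of what that resource requires alone.

At $\ell=0$, the corollary rules out a $K$-free certificate in the sense of Definition 1, in line with [4].

Three other models illustrate Theorem 1 in the active regime.

- **Overlapping groups.** If $\mathcal G$ lies in a $K$-dimensional linear space, then $d(\gamma)\le K$. The upper bound of Corollary 1 holds with no condition on the source covariance.
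- **Approximate stratification.** On an infinite $\mathcal X$, add arbitrary perturbations of size at most $\zeta\le1/12$ to the cell-constant functions with values in $[1/3,2/3]$. Then $d(\gamma)=\infty$ for $\gamma\le\zeta$, and $d(\gamma)\le K$ otherwise. The nuisance gains a term $\min\{\zeta,\ell^{-1/2}\}$. A small label budget therefore repairs rare cells but not diffuse misspecification.
- **Polynomial growth.** If $d(\gamma)\asymp\gamma^{-p}$ with $p\ge2$, then $\Psi\asymp\min\{n^{-1/p},\ell^{-1/2}\}$. Here the natural guess of §1 is correct.

### 4.4 Convexity cannot be dropped

**Proposition 1.** *For every large $n$ there is a nonconvex, $1/4$-nondegenerate shift model with $B=4$ and a one-policy lattice for which the following holds. At $m=n$ and some $\ell\asymp n^{1/3}$, the active regime has $r=O(n^{-1/2})$ but $\varepsilon^*\ge cn^{-1/3}$.*

## 5 Discussion

**On the assumptions.** Target labels are used to complete a trusted model. They do not test covariate shift or membership in $\mathcal G$. Nondegeneracy is used only in the lower bound, where it excludes nearly known shifts, vanishing weights and nearly noiseless losses.

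**Limitations.** The logarithmic exponents are not optimized, and we do not track the dependence on $B$ or $\beta$. The lower bound takes the worst risk level $\alpha$. It requires power in all worlds with a witness, without restricting to the regular-frontier worlds of [1]. Algorithm 1 maximizes volumes of coordinate projections, so it establishes statistical rates only.

## 6 Conclusion

For nondegenerate convex models, in the stated ranges of $m$, the fat-shattering profile determines the joint value of all three resources up to logarithms. Chosen target labels truncate that profile at scale $\ell^{-1/2}$.

**Outlook.** General shift models with $m\gg n$ and general loss models with $m\ll n$ are not settled here. Nor is the problem of computing a taper in polynomial time.

## Appendix A. The Tapering Theorem

We use three standard facts.

**(F1)** If a convex class $\gamma$-shatters a set, its restriction to that set contains the cube $\prod_x[h_x-\gamma,h_x+\gamma]$. Indeed, for any linear functional, the shattering function with the matching signs has value at least that of any point of the cube. So no such point can be separated from the convex hull of the shattering functions.

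**(F2)** [18] Let $\mathcal A\subseteq[-1,1]^Z$ with $|Z|\le n$, and let $n^{-2}\le\gamma\le1$. Then $\operatorname{Ent}(\mathcal A,\gamma)\le C\,d_{\mathcal A}(\gamma/4)\log^2n$, where $d_{\mathcal A}$ is the fat-shattering dimension of $\mathcal A$.

**(F3)** [19] For a symmetric convex body $\mathcal B\subset\mathbb R^{k+u}$ and the projection $\Pi$ onto the first $k$ coordinates,
$$\operatorname{vol}_k(\Pi\mathcal B)\operatorname{vol}_u(\mathcal B\cap\ker\Pi)\le\binom{k+u}{u}\operatorname{vol}_{k+u}(\mathcal B).$$

### A.1 Pinning the coarse scales

**Lemma 1.** *Let $\mathcal H,\tau,\Delta$ be as in Theorem 2. Every $Z\subseteq[n]$ has a subset $T$ with $|T|\le C(\Delta/\tau)\log n$ such that the class*
$$\mathcal C=\{f|_{Z\setminus T}:f\in\mathcal H,\ \|f|_T\|_1\le\Delta\}$$
*satisfies $\operatorname{Ent}(\mathcal C,\gamma)\le C(\Delta/\gamma)\log^3n$ for all $1/n\le\gamma\le1$.*

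*Proof.* Let $\mathcal B$ be the Minkowski sum of $\mathcal H|_Z$ and the $\ell_1$-ball of radius $\Delta$ in $\mathbb R^Z$. Choose $T\subseteq Z$ to maximize
$$V(T)=\operatorname{vol}(\mathcal B|_T)/\tau^{|T|},\qquad V(\emptyset)=1 .$$

*Size of $T$.* Rounding toward zero to multiples of $\tau/8$ covers the $\ell_1$-ball by $(2n+1)^{8\Delta/\tau}$ sup-norm balls of radius $\tau/8$. Together with (2), this covers $\mathcal B|_T$ by $(e(2n+1))^{8\Delta/\tau}$ cubes of side $\tau/2$. Since $V(T)\ge1$, at least $2^{|T|}$ such cubes are needed. The bound on $|T|$ follows.

*Entropy of $\mathcal C$.* Suppose $\mathcal C$ $\gamma$-shatters a set $U$ of size $u\ge1$. If $f\in\mathcal H$ and $\|f|_T\|_1\le\Delta$, then setting the $T$-coordinates of $f|_Z$ to zero gives a member of $\mathcal B$. By (F1), the section of $\mathcal B|_{T\cup U}$ on which the $T$-coordinates vanish contains a cube of side $2\gamma$. By (F3) and $V(T\cup U)\le V(T)$,
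$$(2\gamma)^u\le\binom{|T|+u}{u}\tau^u\le\big(e\tau(1+|T|/u)\big)^u .$$
For $\gamma\ge e\tau$ this gives $u\le e\tau|T|/\gamma\le C(\Delta/\gamma)\log n$. Fact (F2) now proves the claim for $\gamma\ge4e\tau$. For smaller $\gamma$, hypothesis (2) at scale $\min\{\gamma,\tau\}$ gives entropy at most $4e\Delta/\gamma$. ∎

### A.2 Sampling a pinned class

**Lemma 2.** *Let $\mathcal C\subseteq[-1,1]^Z$ with $|Z|\le n$, and suppose $\operatorname{Ent}(\mathcal C,\gamma)\le D/\gamma$ for $1/n\le\gamma\le1$. Let $\xi_i$ be independent Bernoulli variables with means $p_i$. With probability at least $1-\delta$, all $f\in\mathcal C$ satisfy*
$$\sum_i\xi_i|f_i|\le24\sum_ip_i|f_i|+C\big(D\log n+\log(n/\delta)\big),$$
*and also the same inequality with $\xi$ and $p$ exchanged.*

*Proof.* Write $\xi(U)$ and $p(U)$ for sums over a set $U$. We have $\mathbb Ee^{\xi(U)}\le e^{2p(U)}$ and $\mathbb Ee^{-\xi(U)}\le e^{-p(U)/2}$. Hence, outside an event of probability $2e^{-t}$, each of $\xi(U)$ and $p(U)$ is at most twice the other plus $2t$.

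For each dyadic $\gamma\in[1/n,1]$, take a minimal $\gamma$-cover. Apply the preceding bound to $U=\{i:|g_i|>2\gamma\}$ for every center $g$, with $t_\gamma=D/\gamma+\log(2n/\delta)$. The total failure probability is at most $\delta$.

If $g$ covers $f$, then $\{|f|>3\gamma\}\subseteq U\subseteq\{|f|>\gamma\}$. Therefore
$$\xi\{|f|>3\gamma\}\le2\,p\{|f|>\gamma\}+2t_\gamma,$$
and symmetrically. Multiply by $\gamma$ and sum over the scales. The result follows because, for $y\in[0,1]$,
$$y\le\frac6n+6\sum_\gamma\gamma\mathbf 1\{y>3\gamma\},\qquad\sum_\gamma\gamma\mathbf 1\{y>\gamma\}\le2y.\qquad∎$$

### A.3 Proof of Theorem 2

Let $J=\lceil\log_2n\rceil$ and $M=\lceil2C_1\Gamma^4/\theta\rceil$, where $C_1$ is the absolute constant appearing below. Starting from $[n]$, apply Lemma 1 and delete the resulting set $T$. Repeat this $JM$ times.

Group the deleted sets, in order, into shells $R_1,\dots,R_J$ of $M$ sets each. Let $R_{J+1}$ be the remainder. Define
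$$\phi_i=2^{j-J-1}\qquad\text{for }i\in R_j .$$
At most $JM\cdot C(\Delta/\tau)\log n\le C\Gamma^6\Delta/(\theta\tau)$ entries are below one.

Consider a deleted set $T$ of shell $j$. All of $R_{j+1}$ is still present after $T$ is deleted. Apply Lemma 2 to the corresponding class $\mathcal C$, restricted to $R_{j+1}$. There are at most $n+J\le2n$ distinct pairs $(T,j)$. So with probability $1-\delta$ all these applications succeed, each with additive error at most $C_1\Gamma^4\Delta$.

Fix $f\in\mathcal H$ and $j\le J$. One of the $M$ sets of shell $j$ satisfies $\|f|_T\|_1\le\|f|_{R_j}\|_1/M$. Dividing $f$ by $1+\|f|_{R_j}\|_1/(M\Delta)$ keeps it in $\mathcal H$ and makes its norm on $T$ at most $\Delta$. Applying the sampling inequality and scaling back gives
$$\sum_{R_{j+1}}\xi_i|f_i|\le24\sum_{R_{j+1}}p_i|f_i|+C_1\Gamma^4\Delta+\frac\theta2\|f|_{R_j}\|_1 .$$

Multiply by the value of $\phi$ on $R_{j+1}$, which is twice its value on $R_j$, and sum over $j$. These multipliers sum to at most 2. The shell $R_1$ contributes at most $n2^{-J}\le1$ to the left side of (3). This proves (3) for $g=\phi f$. The exchanged inequality follows in the same way. ∎

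### A.4 From domination to balance

**Lemma 3.** *Let $\mathcal D\subset\mathbb R^n$ be compact, convex and symmetric. Suppose $\sum_U|g_i|\le t\sum_V|g_i|+E$ for all $g\in\mathcal D$. If $c$ is supported on $U$ and $\|c\|_\infty\le b$, then some $a$ supported on $V$ has $\|a\|_\infty\le tb$ and $\sup_{g\in\mathcal D}|\langle c-a,g\rangle|\le bE$.*

*Proof.* By the minimax theorem, with $a$ ranging over the stated box,
$$\min_a\max_g\langle c-a,g\rangle=\max_g\Big(\langle c,g\rangle-tb\sum_V|g_i|\Big)\le bE .$$
Symmetry of $\mathcal D$ supplies the absolute value. ∎

## Appendix B. Achievability: Proof of Claim 1

Put $\Gamma=\log(n|\Lambda|/\delta)$. Constants depend only on $B$. We show that, with probability $1-\delta$, all $G_Q(\lambda)$ and $C_Q(\lambda)$ are estimated within a known radius $\mathrm{rad}=C\Gamma^{10}r$.

Step 5 outputs a policy with $\hat G\le-\mathrm{rad}$ and $\hat C\ge\beta+\mathrm{rad}$. It is then valid, and it certifies whenever there is a witness of margin $2\,\mathrm{rad}$. The bound for $\hat C$ is Hoeffding's inequality.

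The analysis of $\hat G$ uses $O(|\Lambda|\log n)$ events. We divide the failure probability equally among them, so every confidence logarithm is $O(\Gamma)$. We may assume that labels are binary, by replacing $L$ with a Bernoulli$(L)$ draw.

### B.1 Parameters and the pool

Set
$$J=\lceil\log_2n\rceil,\quad J'=J+1,\quad\theta=\frac1{200J'},\quad\rho=\min\Big\{\frac m{2n},\frac\theta{48B}\Big\},\quad m'=\rho n .$$
Then $m'\ge c\min\{m,n/\Gamma\}$.

If $\ell\ge m'/2$, use the average over $\ell$ labeled target pairs. Its error is at most $C\sqrt{\Gamma/\ell}\le C\Gamma r$. So assume $\ell<m'/2$. Then $\ell\le n$ and $1/\sqrt{m'}\le C\sqrt\Gamma\,r$. We may also assume $m'\ge C\Gamma$ for a large constant. Otherwise $\mathrm{rad}\ge1$, and the procedure can always refuse.

Draw $A_1,\dots,A_n$ independently from Bernoulli$(\rho)$. Fill the slots with $A_i=0$ with source pairs. Fill the other slots with the first $\sum_iA_i$ target pairs, in uniformly random order. With high probability $m'/2\le\sum_iA_i\le2m'\le m$, and otherwise we refuse. For the analysis we extend the target sample indefinitely, so the triples $(X_i,A_i,L_i)$ are i.i.d.

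Given $X=(X_1,\dots,X_n)$, the $A_i$ and $L_i$ are all independent. The probabilities $\pi_i=\mathbb P(A_i=1\mid X)$ have odds
$$o_i=\frac{\pi_i}{1-\pi_i}=\frac\rho{1-\rho}\,w(X_i)\le2B\rho .$$

Put $\varepsilon_0=\Psi+n^{-1/2}$, so that $\varepsilon_0\le Cr$. Choose
$$\tau=1\wedge\ell^{-1/2}\quad\text{(active)},\qquad\tau=1\wedge(2\ell\varepsilon_0)^{-1}\quad\text{(passive)}.$$
In both regimes, $\gamma\mu(\gamma)\le\Psi$ for all $\gamma\le\tau$. In the passive regime this holds because $1/(\gamma\ell)\ge2\varepsilon_0>\Psi$. Since $\Psi\le\ell^{-1/2}$ and $n\ge m'$ is large, we also have $\tau\ge1/(4\sqrt n)\ge8/n$.

Let $\mathcal H$ be the closure of $\{tg-(1-t)g':g,g'\in\mathcal G|_X,\ t\in[0,1]\}$. This set is convex because $\mathcal G$ is, and it is symmetric. Covering $g$, $g'$ and $t$ separately and using (F2),
$$\operatorname{Ent}(\mathcal H,\gamma)\le C\Gamma^2\big(1+n\mu(\gamma/8)\big)\qquad(1/n\le\gamma\le1).$$
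Thus (2) holds with $\Delta=C\Gamma^2n\varepsilon_0$.

Take $\phi$ from Theorem 2. It depends on the data only through $X$. The additive error $E$ in (3) and the fraction $\nu$ of slots in the fringe satisfy
$$1\le E\le C\Gamma^6n\varepsilon_0,\qquad\nu\le C\Gamma^9\varepsilon_0/\tau .\tag{4}$$

Fix a policy $S$. Put $Y_i=S(X_i)(L_i-\alpha)$ and $y_i=\mathbb E[Y_i\mid X]$. The sum $\sum_i\pi_iy_i$ has mean $m'G_Q$, and by Hoeffding's inequality it lies within $C\sqrt{m'\Gamma}$ of that mean. We split it as
$$\Theta_{\rm core}=\sum_i\phi_i\pi_iy_i,\qquad\Theta_{\rm fr}=\sum_i(1-\phi_i)\pi_iy_i,$$
estimate each part, and divide the sum of the estimates by $m'$.

### B.2 The fringe

By Bernstein's inequality, $F=\sum_iA_i(1-\phi_i)Y_i$ is within $C\sqrt{m'\Gamma}$ of $\Theta_{\rm fr}$. The number $N_f$ of target slots in the fringe is at most $C(m'\nu+\Gamma)$.

If $\tau=1$ or $N_f=0$, estimate $F$ by zero. The error is at most $N_f$. Otherwise proceed as follows.

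*Active regime.* Sample $\ell$ of these $N_f$ slots uniformly with replacement and reveal their labels. Multiply their average of $(1-\phi_i)Y_i$ by $N_f$. The error is at most $CN_f\sqrt{\Gamma/\ell}=C\sqrt\Gamma\,\tau N_f$.

*Passive regime.* Given all the triples, the labeled slots form a uniform $\ell$-subset of the target slots. Multiply their average of $(1-\phi_i)Y_i$ by $\sum_iA_i$. Bernstein's inequality for sampling without replacement bounds the error by
$$Cm'\Big(\sqrt{(\nu+\Gamma/m')\Gamma/\ell}+\Gamma/\ell\Big).$$
Here $1/\ell=2\tau\varepsilon_0$, so (4) gives $\nu/\ell\le C\Gamma^9\varepsilon_0^2$.

In every case, (4) shows that the error is at most $Cm'\Gamma^{10}r$.

### B.3 The core in the loss model

Here $m\ge n$, so $m'\ge cn/\Gamma$. Apply the exchanged form of (3) with $\xi_i=1-A_i$, whose means are at least $1/2$. This gives
$$\|g\|_1\le96\sum_{A_i=0}|g_i|+4E\qquad(g\in\phi\mathcal H).$$
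Put $c_i=A_iS(X_i)$. Lemma 3 provides $a$, supported on the source slots and determined by $(X,A)$, with $\|a\|_\infty\le96$ and $|\langle c-a,\phi\eta\rangle|\le4E$.

By Hoeffding's inequality, the estimate $\sum_ia_i\phi_iL_i-\alpha\sum_ic_i\phi_i$ is within $4E+C\sqrt{n\Gamma}$ of $\sum_iA_i\phi_iy_i$. The latter is within $C\sqrt{n\Gamma}$ of $\Theta_{\rm core}$. The total error is at most $Cm'\Gamma^7r$.

### B.4 The core in the shift model

Here $\phi o\in2B\rho\cdot\phi\mathcal H$. The odds are not observed, so we estimate a linear functional of them by a contracting recursion.

Assign the slots independently and uniformly to batches $I_0,\dots,I_J$. The exchanged form of (3), applied to the indicator of each batch, gives
$$\|g\|_1\le48J'\sum_{I_j}|g_i|+2J'E\qquad(g\in\phi\mathcal H).\tag{5}$$
Applying (3) with $\xi=A$, and then (5), gives
$$\sum_{A_i=1}|g_i|\le2\theta\|g\|_1+E\le\frac12\sum_{I_j}|g_i|+2E .\tag{6}$$

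Start from the observable vector $c^0_i=J'\mathbf 1\{i\in I_0\}(1-A_i)Y_i$. Given $X$, the sum $\langle c^0,\phi o\rangle$ has mean $\Theta_{\rm core}$, and its terms are independent and bounded by $2B\rho J'$. It is therefore within $C\Gamma\sqrt{m'\Gamma}$ of $\Theta_{\rm core}$.

For $j=1,\dots,J$, put $b_j=96J'^2\,2^{-j}$. Let $a^j$ minimize $\sup_{g\in\phi\mathcal H}|\langle c^{j-1}-a,g\rangle|$ over vectors $a$ supported on $I_j$ with $\|a\|_\infty\le b_j$. Then put $c^j=Aa^j$. The estimate is
$$\hat\Theta=\sum_{j=1}^J\langle a^j,\phi A\rangle .$$

Let $\zeta_i=A_i-(1-A_i)o_i$. Since $o=A-\zeta+Ao$, telescoping yields
$$\langle c^0,\phi o\rangle-\hat\Theta=\sum_{j=1}^J\langle c^{j-1}-a^j,\phi o\rangle-\sum_{j=1}^J\langle a^j,\phi\zeta\rangle+\langle c^J,\phi o\rangle .$$
We bound the three terms.

- Apply Lemma 3 with (5) for $j=1$ and with (6) for $j\ge2$. The first sum is at most $C\rho J'^2E$ in absolute value.
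- Condition on $X$, the batches, and the variables $(A_i,L_i)$ in $I_0,\dots,I_{j-1}$. This fixes $a^j$, whether or not (5) and (6) hold. The $\zeta_i$ in $I_j$ remain independent and centered, with $|\zeta_i|\le1$ and variance $o_i\le2B\rho$. Bernstein's inequality gives $|\langle a^j,\phi\zeta\rangle|\le Cb_j\sqrt{m'\Gamma}$.
- The last term is at most $2B\rho\,nb_J\le C\rho J'^2$ in absolute value.

After division by $m'=\rho n$, the total error is at most
$$C\Gamma^2\big(E/n+\sqrt{\Gamma/m'}\big)\le C\Gamma^8r .$$
This completes the proof of Claim 1. ∎

## Appendix C. The Lower Bound: Proof of Claim 2

Constants now depend on $B$, $\beta$ and $\gamma_0$. All labels are Bernoulli.

### C.1 Reduction to testing

Each hard world is supported on finitely many points. Among them, $x_0$ denotes one that the lattice accepts last, and we ensure $Q(x_0)>1-\beta$. A policy that rejects $x_0$ then violates the floor. A policy that accepts $x_0$ has coverage one and $G_Q=G:=\mathbb E_Q\eta-\alpha$.

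Suppose that two priors, indexed by $\sigma=\pm1$, give $\sigma G\ge\varepsilon>0$ with probability at least $0.98$. Suppose also that, for every procedure, their transcripts are within total variation $1/4$. Then $\varepsilon^*\ge\min\{\varepsilon,1-\beta\}$. Indeed, power would force a certification probability of at least $0.49$ under $\sigma=-1$, while validity caps it at $0.145$ under $\sigma=+1$.

We bound the transcript distance by the chain rule and Pinsker's inequality. It is at most the distance between the laws of the initial data, plus $\sqrt{I/2}$. Here $I$ is the expected sum, under $\sigma=+1$, of the conditional Kullback–Leibler divergences of the revealed labels. A bad event for the initial data can be excluded by adding its probability.

### C.2 The two parametric terms

Put all mass on one point and take $\eta=\alpha+\sigma c/\sqrt{n+\ell}$. Use $\alpha=1/2$ in the shift model. In the loss model, use a $\gamma_0$-shattered point and let $\alpha$ be its level. The total divergence is $O(c^2)$, so $\varepsilon^*\ge c'(n+\ell)^{-1/2}$. When $m\ge n$, this also accounts for the term $m^{-1/2}$.

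In the shift model, take two $\gamma_0$-shattered points with $\eta(x_0)=0$ and $\eta(x_1)=1$. Choose $P$ so that the central tilt $v=h$ gives $Q(x_1)=\beta/2=:\alpha$. By (F1), we may change $v(x_1)$ by $\sigma c\gamma_0/\sqrt m$. This gives $\sigma G\ge c'/\sqrt m$. The source law is unchanged, the labels are determined by the inputs, and the target divergence is $O(c^2)$. Hence $\varepsilon^*\ge c'm^{-1/2}$ for every $m$.

### C.3 Common ingredients for the nuisance term

Since $\Psi\le\ell^{-1/2}$, §C.2 suffices when $\ell>n$. Assume $\ell\le n$ and $\Psi>0$. Choose a scale $\gamma$ that attains at least half of the supremum defining $\Psi$, and put
$$k+1=\big\lfloor\min\{d(\gamma),\,n,\,n/(\gamma^2\ell)\}\big\rfloor .$$
In both regimes $\Psi\le2\gamma(k+2)/n$. If $\gamma\sqrt{k+2}\le C\log^3n$, then $\Psi\le C'n^{-1/2}\log^3n$, and §C.2 again suffices. We may therefore assume
$$\gamma\sqrt k\ge C\log^3n\tag{7}$$
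with $C$ large. This also forces $n$ to be large. It remains to prove $\varepsilon^*\ge c\gamma k/(n\log^3n)$.

Take $\gamma$-shattered points $x_0,\dots,x_k$ with levels $h_i$. Put $t_0=2Bn/\beta$ and $D=\lceil\log n\rceil$. Both constructions below have
$$Q\{x_1,\dots,x_k\}\le\beta k/(2n).$$
In both regimes, the expected number of revealed labels at $x_1,\dots,x_k$ is therefore at most $\gamma^{-2}$. It is at most $\ell$ in the active regime and at most $\ell k/n$ in the passive regime. Labels at $x_0$ will be independent of $\sigma$.

**Lemma 4.** *For $q\in\{0,1\}$ there is a random pair $(t,s)\in[D^{-2},1]\times\{\pm1\}$ with $\mathbb E[st^j]=0$ for $q<j<D$. Moreover, $\mathbb Es\ge1/(2D)$ if $q=0$, and $\mathbb E[st]\ge1/(4D^2)$ if $q=1$.*

*Proof.* Let $b_i=2(-1)^{i-1}\binom{2D}{D+i}/\binom{2D}D$ for $1\le i\le D$. A finite difference of order $2D$ annihilates polynomials of lower degree. Hence $\sum_ib_i=1$ and $\sum_ib_ii^{2j}=0$ for $0<j<D$.

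Pick $i$ with probability $|b_i|i^{-2q}/Z$, and set $t=i^2/D^2$ and $s=\operatorname{sign}b_i$. Then $\mathbb E[st^j]=D^{-2j}Z^{-1}\sum_ib_ii^{2(j-q)}$. Since $|b_i|\le2$, the normalizer satisfies $Z\le2D$ for $q=0$ and $Z\le4$ for $q=1$. ∎

Let $\mathsf P_t^{\eta,v}$ be the law of three independent Poisson counts with means $t\eta$, $t(1-\eta)$ and $tv$. It has the convolution expansion
$$\mathsf P_t^{\eta,v}=\sum_{j\ge0}\frac{t^j}{j!}\,\Xi^{*j},\qquad\Xi=\eta\delta_{e_1}+(1-\eta)\delta_{e_2}+v\delta_{e_3}-(1+v)\delta_0 .\tag{8}$$
For $t,\eta,v\in[0,1]$ we have $\|\Xi\|_1\le4$. The terms with $j\ge D$ then have total norm at most $\sum_{j\ge D}4^j/j!=o(1/n)$.

Whenever we Poissonize a sample, its mean size is at least $2n$. Ordering the observations at random therefore supplies the required i.i.d. sample, except with probability $o(1)$.

### C.4 The loss model

Let $\gamma'=c\gamma$. Draw $(t_i,s_i)$, $1\le i\le k$, independently from Lemma 4 with $q=0$. Let
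$$P_X\propto(t_0,t_1,\dots,t_k),\qquad Q_X\propto(t_0,D^{-2},\dots,D^{-2}).$$
Set $\eta(x_0)=h_0$, $\eta(x_i)=h_i+\sigma\gamma's_i$ and $\alpha=\mathbb E_Qh$. These losses are available by (F1). Since $t_i\ge D^{-2}$ and $\sum_{i\ge1}t_i\le t_0$, we have $w\le2$. The target input law is fixed, so the value of $m$ is irrelevant.

*Separation.* We have $\sigma G=\gamma'D^{-2}\sum_is_i/(t_0+kD^{-2})$. By (7) and Chebyshev's inequality, $\sum_is_i\ge k/(4D)$ with probability at least $0.98$. On that event, $\sigma G\ge c\gamma k/(n\log^3n)$.

*Initial data.* Poissonize the source with intensities $t_i$. The counts are independent across points. At $x_i$, their two laws differ by
$$\mathbb E\big[s\,(\mathsf P_t^{h_i+\gamma',0}-\mathsf P_t^{h_i-\gamma',0})\big].$$
In (8), the term $j=0$ cancels, and Lemma 4 removes the terms $0<j<D$. Summing over $k\le n$ points gives total variation $o(1)$.

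*Revealed labels.* Under either prior and given any history, a new label at $x_i$ has mean in $[h_i-\gamma',h_i+\gamma']\subseteq[\gamma_0,1-\gamma_0]$. Its divergence is at most $C\gamma'^2$. Hence $I\le Cc^2$, and §C.1 applies for small $c$.

### C.5 The shift model

Now $m\le n$. Let $\gamma'=c\gamma/\log n$ and $\alpha=1/2$. Draw $(t_i,s_i)$ independently from Lemma 4 with $q=1$, together with independent uniform signs $z_i$. Take $P_X\propto(t_0,\dots,t_k)$, $v(x_0)=h_0$ and $\eta(x_0)=1/2$. For $i\ge1$, set
$$\eta(x_i)=(1+z_i)/2,\qquad v(x_i)=v_i=h_i+\sigma\gamma's_iz_i .$$
These tilts are available by (F1), and they are at least $1/B$.

*Separation.* We have
$$G=\frac{\sum_{i\ge1}t_iv_iz_i}{2\big(t_0h_0+\sum_{i\ge1}t_iv_i\big)} .$$
The numerator has mean $\sigma\gamma'k\,\mathbb E[st]$ and variance at most $k$. The denominator is at most $4t_0$. By (7) and Chebyshev's inequality, $\sigma G\ge c\gamma k/(n\log^3n)$ with probability at least $0.98$.

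*Initial data.* Poissonize both samples, with source intensities $t_i$ and target intensities $t_iv(x_i)$. At $x_i$, the two laws of the counts differ by
$$\frac12\,\mathbb E\Big[s\sum_{z=\pm1}z\Big(\mathsf P_t^{(1+z)/2,\,h_i+\gamma'}-\mathsf P_t^{(1+z)/2,\,h_i-\gamma'}\Big)\Big].$$
This is a mixed difference in $(\eta,v)$. It annihilates the terms $j=0,1$ of (8), because each is a function of $\eta$ plus a function of $v$. Lemma 4 removes the terms $1<j<D$. The total variation is again $o(1)$.

*Revealed labels.* With probability $1-o(1)$, all target counts at $x_1,\dots,x_k$ are at most $\log n$. Condition on all the counts. The signs $z_i$ remain independent under each prior. Once any label at $x_i$ has been seen, all further labels there are determined.

It remains to consider the first label at a point with no source observation and $N$ target observations. Given $(t_i,s_i,z_i)$, these counts have probability $e^{-t_i(1+v_i)}(t_iv_i)^N/N!$. Flipping $z_i$ changes this probability by a factor of at most $\exp(2\gamma'(1+BN))$.

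So under either prior the label has conditional mean $1/2+O(c\gamma)$, and its divergence is $O(c^2\gamma^2)$. Hence $I\le Cc^2$, and §C.1 applies. This completes the proof of Claim 2. ∎

## Appendix D. Remaining Proofs

**Proof of Corollary 1.** The cell-constant functions with values in $[0,1]$ have $d(\gamma)=K$ for $\gamma\le1/2$, and $d(\gamma)=0$ otherwise. Evaluating $\Psi$ and applying Claim 1 gives the upper bound.

Section C.2, applied to the subclass with values in $[1/2,1]$, gives both parametric terms for every $m$. For the nuisance term, apply §§C.3–C.4 to the cell-constant losses with values in $[1/4,3/4]$. That construction works for every $m$. Its points lie in distinct cells and its ratio is at most 2, so its worlds belong to Model B′. ∎

**Proof of Proposition 1.** Let $\mathcal X=\{\pm1\}^M$ with $M=\lceil\exp(n^{2/3})\rceil$, and let the only policy accept everything. Let $\mathcal G$ consist of the functions with values in $[1/4,3/4]$ that depend on a single coordinate. This class has $d(1/4)\ge2$.

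A shattered set of size $u$ satisfies $2^u\le M(u+1)^2$, since each coordinate leaves two free values. Thus $d(\gamma)=O(n^{2/3})$ at every scale, and $r=O(n^{-1/2})$ when $m=n$ and $\ell\asymp n^{1/3}$.

Put $a^2=(\log M)/(4n)$. Let $P_X$ be uniform, draw a coordinate $j$ uniformly, and set
$$v(x)=(1+ax_j)/2,\qquad\eta(x)=(1+\sigma ax_j)/2 .$$
At $\alpha=1/2$ we have $G=\sigma a^2/2$.

Compare the initial data with their law at $a=0$. Likelihood ratios for different $j$ have inner product one, and each has second moment $(1+a^2)^{2n}$. Each mixture therefore has $\chi^2$-divergence at most $e^{2na^2}/M=M^{-1/2}$ from that law. Every revealed label has conditional mean within $a/2$ of $1/2$, so $I\le C\ell a^2$. For $\ell=\lfloor cn^{1/3}\rfloor$, the testing argument of §C.1 gives $\varepsilon^*\ge a^2/2\ge cn^{-1/3}$. ∎
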